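# Exact Scaling Law of Worst-Case Tuning Bias in Conformal Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Tuning a score on the calibration set can cost a conformal predictor some of its coverage. For a finite grid of parameters, this tuning bias is governed by the logarithm of the grid size. We ask how many grid points a real parameter is worth. For softmax classifiers with adaptive prediction sets, the answer is $K$, the number of classes. With $d$ parameters, $n\gg d\log K$ calibration points and $K$ large, the worst-case tuning bias of temperature, vector and matrix scaling is asymptotic to $\sqrt{2\alpha(1-\alpha)\,d\log K/n}$. A relative-entropy formula covers smaller $n$. The upper bound holds for every affine logit family, with no bound on the logits or the parameters. The lower bound disproves a previously stated $O(\sqrt{d/n})$ law, even for one temperature tuned to minimize set size. Finally, we show that order preservation alone does not reduce the worst case, and we give two restrictions that do.

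## 1. Introduction

Conformal prediction turns any classifier into a set predictor with a prescribed coverage rate $1-\alpha$ (Vovk et al., 2005). In its usual form it requires a score that is fixed before the calibration data are seen. Scores are often tuned, for instance by rescaling the logits (Guo et al., 2017) or by choosing a temperature that makes the sets small (Xi et al., 2024). When labels are scarce, one would like to tune and calibrate on the same data.

Zeng et al. (2025) call the resulting coverage error the *tuning bias*. They state two bounds: order $\sqrt{\log|\Lambda|/n}$ for a finite parameter space $\Lambda$, and order $\sqrt{d/n}$ for $\Lambda\subset\mathbb R^d$. Read together, these say that a real parameter behaves like a grid of constant size. Their proof of the second bound, however, takes the VC dimension to be at most $d+1$, which does not follow from counting parameters. This leads to our question: *how many grid points is a real parameter worth?*

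In this work, we answer it for the adaptive prediction set (APS) score, the default in their study. Temperature, vector and matrix scaling have $d=1$, $2K$ and $K^2+K$ parameters. To first order, each has the same worst-case bias as selection among $K^d$ arbitrary scores. This bias is asymptotic to the solution $b>0$ of
$$
n\,\mathrm{kl}(1-\alpha\,\|\,1-\alpha-b)=d\log K,
$$
where $\mathrm{kl}$ is the binary relative entropy. The best valid general bound that we know, from the VC estimates of Karpinski and Macintyre (1997), has order $dK/\sqrt n$.

Our contributions are the following.

- We prove the upper bound, with its constant, for every affine logit family, distribution and tuning rule.
- We prove matching lower bounds for temperature, vector and matrix scaling. For temperature scaling, ordinary set-size minimization attains the bound.
- We show that order-preserving families can attain the same worst case. In contrast, input-dependent temperatures reduce $d\log K$ to $O(d+\log K)$, and a bounded temperature range reduces $\log K$ to $O(\log\log K)$.

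## 2. Background

**Conformal prediction.** Write $w=(x,y)$ for an input and its label $y\in[K]$, and let $u$ be an independent uniform variable on $[0,1]$. The $n$ calibration points $(w_i,u_i)$ and the test point are i.i.d. with law $P$. The empirical law of the calibration points is $P_n$. We fix $\alpha\in(0,1/2]$ and assume $n\ge4/\alpha$, so that
$$
n_\alpha:=\lceil(n+1)(1-\alpha)\rceil\le(1-\alpha)n+2\le(1-\alpha/2)n .
$$
Every score $S(w,u)$ in this paper is strictly increasing in $u$, and hence has no atoms. The threshold $\hat t$ is the $n_\alpha$-th smallest calibration score, and the prediction set is $\{k:S(x,k,u)\le\hat t\}$. We write $\mathrm{CovGap}$ for the absolute difference between its marginal coverage and $1-\alpha$.

**Parameter tuning.** Given scores $S^\lambda$, $\lambda\in\Lambda$, a *tuning rule* selects $\hat\lambda$ from the calibration data. The threshold is then computed from $S^{\hat\lambda}$ on the same data.

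**Definition 2.1 (Tuning bias; Zeng et al., 2025).** $\mathrm{TuningBias}$ is the coverage gap of this procedure minus the gap obtained by tuning on independent data.

Independent tuning gives coverage $n_\alpha/(n+1)$. Therefore $\mathrm{CovGap}-1/n\le\mathrm{TuningBias}\le\mathrm{CovGap}$.

**Definition 2.2 (Affine logit family).** An affine logit family has logits $f^\lambda(x)=f^0(x)+\Phi(x)\lambda\in\mathbb R^K$, where $\lambda\in\Lambda\subset\mathbb R^d$ and $f^0,\Phi$ are arbitrary.

For pre-trained logits $f$, the standard examples are:

- temperature scaling (TS), $\beta f(x)$ with inverse temperature $\beta>0$;
- vector scaling (VS), $Wf(x)+\mathbf b$ with $W$ diagonal;
- matrix scaling (MS), $Wf(x)+\mathbf b$ with $W$ arbitrary, which is also the family used in fine-tuning an appended linear layer.

Logits are always scored by APS (Romano et al., 2020). This is the softmax mass of the classes ranked strictly above $y$, plus $u$ times the mass of $y$. With $v_k=f_k^\lambda(x)-f_y^\lambda(x)$, it equals
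$$
S^\lambda(w,u)=\frac{A+u}{A+B+1},\qquad A=\sum_{k:\,v_k>0}e^{v_k},\qquad B=\sum_{k\ne y:\,v_k\le0}e^{v_k}. \tag{1}
$$
We write $\mathrm{TuningBias}^*$ for the supremum of a method's tuning bias over input spaces, pre-trained logits, distributions and tuning rules. The letter $C$ denotes absolute constants that may change from line to line. We assume the usual measurability of suprema.

## 3. A Motivating Example

This section is informal. Complete arguments are in the appendices.

### 3.1 A Temperature Can Select among Many Scores

Suppose each input carries independent bits $\xi_1,\dots,\xi_M$. For a large $\Gamma$, give a small block of classes the logit $-\Gamma^{2j}$ if $\xi_j=1$ and $-\Gamma^{2j+1}$ if $\xi_j=0$. At $\beta=\Gamma^{-2j-1/2}$, classes in earlier blocks have weight nearly one, and those in later blocks have weight nearly zero. Classes in block $j$ have weight nearly $\xi_j$.

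The softmax denominator therefore reads bit $j$ and ignores the others. Tuning $\beta$ selects among $M$ unrelated scores, where $M$ is proportional to $K$. The ranking of the classes never changes.

### 3.2 Intuitive Explanation

As the parameters vary, each class can become negligible or overtake the true label. In $d$ dimensions these events create about $K^d$ regimes. Within a regime, the relevant exponentials are close to polynomials of degree $O(\log K)$, and the randomization in APS absorbs the approximation error. Choosing a regime costs $d\log K$ nats. Moving within it costs only $O(d\log\log K)$.

## 4. Theoretical Results

We first give a general bound, and then treat finite and infinite parameter spaces.

### 4.1 Problem Formulation

Recall that
$$
\mathrm{kl}(a\|c)=a\log\frac ac+(1-a)\log\frac{1-a}{1-c}=\int_c^a\frac{a-s}{s(1-s)}\,ds. \tag{2}
$$
For $\rho>0$, let $b_\alpha(\rho)\in(0,1-\alpha)$ be the solution $b$ of $\mathrm{kl}(1-\alpha\|1-\alpha-b)=\rho$. Then
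$$
b_\alpha(\rho)\sim\sqrt{2\alpha(1-\alpha)\rho}\quad(\rho\to0),\qquad b_\alpha(\rho)\to1-\alpha\quad(\rho\to\infty).
$$
The function $b_\alpha$ is increasing and concave, so $\rho'\sim\rho$ implies $b_\alpha(\rho')\sim b_\alpha(\rho)$.

Following Zeng et al. (2025), let $\mathfrak R=\sup_{\lambda,t}|(P_n-P)\{S^\lambda\le t\}|$. At least $n_\alpha$ calibration scores are at most $\hat t$, and fewer than $n_\alpha$ are below $\hat t$. Since scores have no atoms, the coverage conditional on the calibration data satisfies
$$
\big|P\{S^{\hat\lambda}\le\hat t\}-(1-\alpha)\big|\le\mathfrak R+1/n. \tag{3}
$$

We measure complexity through the acceptance probabilities $q_{\lambda,t}(w)=\mathrm{Leb}\{u:S^\lambda(w,u)\le t\}$.

**Definition 4.1.** Let $N(m,\varepsilon)$ be the least $N$ with the following property. For any $w_1,\dots,w_m$, the pairs $(\lambda,t)$ can be split into at most $N$ parts, on each of which every $q_{\lambda,t}(w_i)$ varies by at most $\varepsilon$. For an integer $D\ge1$ and $H\ge D$, the family has *complexity $(H,D)$* if
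$$
\log N(m,\varepsilon)\le H+C_0D\log\frac{2m}{D\varepsilon}\qquad\text{for all }m\ge D,\ 0<\varepsilon\le\tfrac12 .
$$
Here $C_0$ is a fixed, sufficiently large absolute constant.

**Theorem 4.2.** *For a family of complexity $(H,D)$, any distribution and any tuning rule:*

*(a) $\mathbb E\mathfrak R\le C\sqrt{H/n}$ and $\mathrm{CovGap}\le C\sqrt{H/n}$;*

*(b) $\mathrm{CovGap}\le(1+o(1))\,b_\alpha(H/n)$ as $H/D\to\infty$, uniformly in everything except $\alpha$.*

The proof is in Appendix B.

### 4.2 Tuning Bias in Finite Parameter Space

Selection from a grid is our benchmark. Its worst case is the Chernoff bound.

**Proposition 4.3.** *As $\min(n,M)\to\infty$, the supremum of the tuning bias over families of $M$ scores, distributions and tuning rules is $(1+o(1))\,b_\alpha(\log M/n)$.*

The proof is in Appendix C.

### 4.3 Tuning Bias in Infinite Parameter Space

In the statements below, $o(1)$ refers to $\min(n,K)\to\infty$ with $\alpha$ fixed. No relation among $n$, $K$ and $d$ is assumed.

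**Theorem 4.4 (Upper bound).** *Every affine logit family with $K\ge2$ has complexity $(d\log K+Cd\log\log(3K),\,d)$. Hence, for every distribution and tuning rule,*
$$
\mathrm{TuningBias}\le C\sqrt{\frac{d\log K}{n}}\qquad\text{and}\qquad \mathrm{TuningBias}\le(1+o(1))\,b_\alpha\!\Big(\frac{d\log K}{n}\Big).
$$

The proof is in Appendix D. All three standard methods attain this bound.

**Application to temperature scaling.** Here a familiar tuning rule is already worst possible.

**Theorem 4.5.** *We have*
$$
\mathrm{TuningBias}^*(\mathrm{TS})=(1+o(1))\,b_\alpha\!\Big(\frac{\log K}{n}\Big).
$$
*On suitable logits and distributions, this value is attained by every rule that minimizes, over all $\beta>0$, the average prediction set size on the calibration points.*

The proof is in Appendix E. The bias in this construction is undercoverage, and the coverage tends to zero when $n=o(\log K)$. Thus Proposition 4.6 of Zeng et al. (2025), which asserts the bound $C\sqrt{(d+1)/n}$ with a universal $C$, fails at $d=1$. The scores here are bounded and continuous in $\beta$, as their supporting lemma requires.

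**Application to vector and matrix scaling.** For these methods, the offsets and the weights all count at the full rate.

**Theorem 4.6.** *We have*
$$
\mathrm{TuningBias}^*(\mathrm{VS})=(1+o(1))\,b_\alpha\!\Big(\frac{2K\log K}{n}\Big),\qquad
\mathrm{TuningBias}^*(\mathrm{MS})=(1+o(1))\,b_\alpha\!\Big(\frac{(K^2+K)\log K}{n}\Big).
$$

The proof is in Appendix F. Comparison with Proposition 4.3 answers our question: each method behaves like a grid of $K^d$ arbitrary scores. Its worst-case bias vanishes if and only if $n/(d\log K)\to\infty$.

## 5. Discussion of Potential Solutions

We consider three restrictions on the tuning. The proofs are in Appendix G.

**Preserving the order of the classes.** Zeng et al. (2025) propose that tuning should leave the ranking of the classes unchanged. They state that order-preserving matrix scaling has $W=aI+\mathbf 1\mathbf v^\top$ and constant $\mathbf b$. After the softmax, such a map is just temperature scaling. Our theorems show that this restriction divides the worst-case bias by $(1+o(1))K$ when $n\gg K^2\log K$. The gain comes from the loss of parameters, as the next result shows.

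**Proposition 5.1.** *For every $d$, there is an affine logit family whose class ranking at each input does not depend on $\lambda$ and whose worst-case tuning bias is $(1+o(1))\,b_\alpha(d\log K/n)$.*

**Tuning only through a temperature.** The temperature may depend on the input (Joy et al., 2023). If all parameters act through it, the $\log K$ is paid only once.

**Proposition 5.2.** *Let $f^\lambda(x)=\langle\phi(x),\lambda\rangle f(x)$, where $\lambda\in\Lambda\subset\mathbb R^d$ and $\langle\phi(x),\lambda\rangle>0$. For every distribution and tuning rule, $\mathrm{TuningBias}\le C\sqrt{(d+\log K)/n}$.*

**Bounding the temperature.** The example in Section 3 uses temperatures on many scales. Even a very wide search interval rules out most of them.

**Proposition 5.3.** *Let $K,T\ge2$ and restrict temperature scaling to $\beta\in[1/T,T]$. For all logits, distributions and tuning rules, $\mathrm{TuningBias}\le C\sqrt{\log\log(KT)/n}$.*

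This is consistent with the small bias that Zeng et al. (2025) observe for temperature scaling.

## 6. Related Works

**Conformal prediction.** The closest work is Zeng et al. (2025), whose framework we use. Yang and Kuchibhotla (2025) prove the $\sqrt{\log M/n}$ bound for selection among $M$ scores, and Wu et al. (2026) compare data reuse with splitting for finite libraries. Bai et al. (2022) and Moslemi et al. (2026) bound coverage loss by the complexity of the candidate sets. Liang et al. (2024) restore validity by modifying the prediction set. Xi et al. (2024) and Dabah and Tirer (2024) study how temperature affects APS, including the monotonicity used in Proposition 5.2. We know of no earlier matching bounds on the worst-case bias of the three scaling methods.

**Learnability.** Our proofs adapt several classical ideas.

- Partitioning the parameter space and then counting polynomial sign patterns follows Goldberg and Jerrum (1995) and Bartlett et al. (1998). Lemma A.2 is a cell-counting form of the zone theorem of Aronov et al. (1993).
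- Appendix B uses the sampling argument of Dudley (1978), a supersample as in Steinke and Zakynthinou (2020), and standard chaining (Boucheron et al., 2013).
- That a weight can store logarithmically many bits goes back to Maass (1994). Related effects occur in multiclass learning (Daniely and Shalev-Shwartz, 2014) and algorithm selection (Gupta and Roughgarden, 2017).

The new parts are the entropy bound with leading term exactly $d\log K$ and the constructions that reach it within TS, VS and MS.

## 7. Conclusion

In the worst case, each parameter of temperature, vector or matrix scaling is worth $K$ grid points. This gives one formula for the tuning bias in finite and infinite parameter spaces, with its constant.

**Limitation.** The lower bounds use specially designed logits and do not predict the bias on a typical dataset. For VS and MS they also use a specially designed tuning loss. We prove no lower bound for likelihood tuning. The upper bound relies on the randomization in APS and does not cover deterministic scores.

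## References

- Aronov, B., Pellegrini, M., Sharir, M. (1993). On the zone of a surface in a hyperplane arrangement. *Discrete Comput. Geom.*
- Ash, R. (1965). *Information Theory.* Interscience.
- Bai, Y., Mei, S., Wang, H., Zhou, Y., Xiong, C. (2022). Efficient and differentiable conformal prediction with general function classes. *ICLR.*
- Bartlett, P., Maiorov, V., Meir, R. (1998). Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Comput.*
- Boucheron, S., Lugosi, G., Massart, P. (2013). *Concentration Inequalities.* Oxford.
- Dabah, L., Tirer, T. (2024). On temperature scaling and conformal prediction of deep classifiers. arXiv:2402.05806.
- Daniely, A., Shalev-Shwartz, S. (2014). Optimal learners for multiclass problems. *COLT.*
- Dudley, R. (1978). Central limit theorems for empirical measures. *Ann. Probab.*
- Goldberg, P., Jerrum, M. (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Mach. Learn.*
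- Guo, C., Pleiss, G., Sun, Y., Weinberger, K. (2017). On calibration of modern neural networks. *ICML.*
- Gupta, R., Roughgarden, T. (2017). A PAC approach to application-specific algorithm selection. *SIAM J. Comput.*
- Joy, T., Pinto, F., Lim, S., Torr, P., Dokania, P. (2023). Sample-dependent adaptive temperature scaling for improved calibration. *AAAI.*
- Karpinski, M., Macintyre, A. (1997). Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks. *J. Comput. Syst. Sci.*
- Liang, R., Zhu, W., Barber, R. F. (2024). Conformal prediction after data-dependent model selection. arXiv:2408.07066.
- Maass, W. (1994). Neural nets with superlinear VC-dimension. *Neural Comput.*
- Moslemi, Z., Liang, Z., Shahbaba, B. (2026). SCOPE before you sample. arXiv:2610.17146.
- Romano, Y., Sesia, M., Candès, E. (2020). Classification with valid and adaptive coverage. *NeurIPS.*
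- Steinke, T., Zakynthinou, L. (2020). Reasoning about generalization via conditional mutual information. *COLT.*
- Vovk, V., Gammerman, A., Shafer, G. (2005). *Algorithmic Learning in a Random World.* Springer.
- Warren, H. (1968). Lower bounds for approximation by nonlinear manifolds. *Trans. AMS.*
- Wu, F., Yu, Z., Kaski, S., Caprio, M. (2026). Conformal structure optimisation under a matched guarantee. arXiv:2612.00622.
- Xi, H., Huang, J., Liu, K., Feng, L., Wei, H. (2024). Does confidence calibration improve conformal prediction? arXiv:2402.04344.
- Yang, Y., Kuchibhotla, A. K. (2025). Selection and aggregation of conformal prediction sets. *JASA.*
- Zeng, H., Liu, K., Jing, B., Wei, H. (2025). Parametric scaling law of tuning bias in conformal prediction. *ICML.* arXiv:2502.03023.

## A. Some Useful Lemmas

**Lemma A.1 (Warren, 1968; Goldberg and Jerrum, 1995).** *Any $N$ real polynomials of degree at most $p\ge1$ in $D\le N$ variables take at most $(8epN/D)^D$ sign vectors in $\{-1,0,1\}^N$.*

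**Lemma A.2.** *Let $h_1,\dots,h_N$ be affine functions on $\mathbb R^{d+1}$ and let $\varphi:\mathbb R^d\to\mathbb R$ be convex. On the graph of $\varphi$, the vector $(\mathbf 1\{h_j>0\})_j$ takes at most $3\big(2e(N+d+2)/d\big)^d$ values.*

*Proof.* Choose a witness on the graph for each value. Subtract a small positive constant from each $h_j$, so that none vanishes at a witness and the values are unchanged. Add $d+2$ hyperplanes bounding a simplex around the witnesses. Perturb the resulting $N'=N+d+2$ hyperplanes into general position, with no vertex on the graph. The witnesses now lie in distinct bounded cells.

Let $E$ be the epigraph of $\varphi$, and consider the closed cell of a witness. The concave function $(\lambda,\sigma)\mapsto\sigma-\varphi(\lambda)$ vanishes at the witness, so some vertex of the cell lies outside $E$. There are two cases.

If another vertex lies in $E$, some edge of the cell has exactly one endpoint in $E$. By convexity, each line of the arrangement carries at most two such edges.

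Otherwise, let $F$ be a face of the cell of least dimension that meets $E$. Then $\dim F\ge1$. The convex set $E\cap\operatorname{aff}F$ meets $F$ but not its relative boundary, so it lies in the relative interior of $F$. Each flat therefore spans at most one such face.

In both cases we have assigned the cell to a face of codimension at most $d$, and such a face belongs to at most $2^d$ cells. The number of witnesses is thus at most $3\cdot2^d\sum_{j\le d}\binom{N'}{j}\le3(2eN'/d)^d$. ∎

**The lookup model.** All our lower bounds use the following distribution. Fix $\kappa\in(0,1)$. For integers $G\ge1$ and $M\ge2$, put
$$
\rho=\frac{G\log M}{n},\qquad b=b_\alpha(\rho),\qquad c=1-\alpha-\kappa b .
$$
The input is $x=(g,\xi)$, where the *group* $g$ is uniform on $[G]$ and the *bits* $\xi_1,\dots,\xi_M$ are Bernoulli$(c)$, all independent. The label is a fixed class.

An assignment $\pi:[G]\to[M]$ *marks* $x$ if $\xi_{\pi(g)}=1$. Let $\hat\pi(g)$ be the bit that most often equals one among the calibration points of group $g$, with ties broken uniformly at random. By symmetry, the $\hat\pi(g)$ are independent and uniform. In the next two lemmas, $\min(n,M)\to\infty$ and $G$ is arbitrary.

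**Lemma A.3.** *With probability tending to one, $\hat\pi$ marks at least $n_\alpha$ calibration points. If $G=1$, then with probability tending to one some bit equals one on between $n_\alpha$ and $(1-\alpha/2)n$ calibration points.*

*Proof.* By passing to subsequences, assume $\rho\to\rho_0\in[0,\infty]$. Note that $c$ stays away from $0$ and $1$.

Suppose $\rho_0=\infty$. The group of a given calibration point has expected size at most $1+n/G=o(\log M)$. With probability tending to one, its size $m$ satisfies $c^m\ge M^{-1/2}$. Some bit then equals one on the whole group with probability at least $1-e^{-\sqrt M}$. The expected number of unmarked points is therefore $o(n)$, and Markov's inequality gives the first claim. If $G=1$, each bit independently has count exactly $n_\alpha$ with probability at least $\min(c,1-c)^n=M^{-o(1)}$. This gives the second claim.

Suppose $\rho_0<\infty$. Choose $\kappa<\kappa_1<\kappa_2<\kappa+\alpha/2$ and $\gamma>0$ so that eventually
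$$
\mathrm{kl}(c+\kappa_2b\,\|\,c)\le(1-2\gamma)\rho .
$$
If $\rho_0=0$, this is possible because the left side is asymptotic to $\kappa_2^2\rho$. If $\rho_0>0$, it follows by continuity from $\lim\mathrm{kl}(1-\alpha\|c)<\rho_0$.

The mean group size $\bar m=\log M/\rho$ tends to infinity, and so does $\bar mb^2\asymp\log M$. The size $m$ of a given group satisfies $m/\bar m\to1$ in probability. For $\bar m/2\le m\le(1+\gamma)\bar m$, the interval
$$
I=[m(c+\kappa_1b),\ m(c+\kappa_2b)]
$$
eventually contains at least $\sqrt m$ integers. For $0<j<m$, the Binomial$(m,c)$ mass at $j$ is at least $(2m)^{-1/2}e^{-m\,\mathrm{kl}(j/m\|c)}$ (Ash, 1965, Lemma 4.7.1). Each bit thus has its count in $I$ with probability at least $M^{\gamma-1}/\sqrt2$, and some bit does with probability tending to one. For $G=1$ this proves both claims.

In general, the largest count in a group, minus $cm$, has expectation at least $(\kappa_1-o(1))b\bar m-\sqrt{\bar m}$. Here we bounded the negative part using the first bit alone. The number of marked points therefore has mean at least $(1-\alpha)n+(\kappa_1-\kappa-o(1))nb$. Replacing one point changes this number by at most one, so its variance is at most $n$ by the Efron–Stein inequality. Since $nb^2\to\infty$, Chebyshev's inequality finishes the proof. ∎

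A family *realizes* $\pi$ if there are $\lambda_\pi,\tau_\pi$ such that the true-label score $S^{\lambda_\pi}$ is at most $\tau_\pi$ on marked inputs, and exceeds $\tau_\pi$ on unmarked inputs whenever $u\ge1/n$.

**Lemma A.4.** *Consider a family of complexity $(H,D)$ with $H=O(G\log M)$. If a rule has conditional coverage at most $c+1/n$ with probability tending to one, its tuning bias is at least $(\kappa-o(1))b$. Such a rule exists if the family realizes $\hat\pi$ with probability tending to one.*

*Proof.* We use Theorem 4.2(a), whose proof does not depend on this appendix. Together with $\operatorname{Var}\mathfrak R\le1/n$ (Efron–Stein) and $\mathfrak R\le1$, it gives $\mathbb E\mathfrak R^2=O(b^2)$. Let $\Omega$ be the event that the conditional coverage is at most $c+1/n$. Applying (3) off $\Omega$, we find that the marginal coverage falls short of $1-\alpha$ by at least
$$
\kappa b\,\mathbb P(\Omega)-\sqrt{\mathbb P(\Omega^c)\,\mathbb E\mathfrak R^2}-1/n=(\kappa-o(1))b .
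$$
Since $1/n=o(b)$, the first claim follows.

For the second, select the realized $\pi$ for which the most calibration scores $S^{\lambda_\pi}$ are at most $\tau_\pi$. By Lemma A.3, $\hat t\le\tau_\pi$ with probability tending to one. The conditional coverage is then at most $c+1/n$. ∎

Since $\kappa<1$ is arbitrary, each use of Lemma A.4 gives a worst-case lower bound of $(1-o(1))b$.

## B. Proof of Theorem 4.2

Put $\rho=H/n$. For (a) we may assume $\rho\le1/2$. For (b), pass to a subsequence with $\rho\to\rho_0\in[0,\infty]$. The case $\rho_0=\infty$ is immediate from $\mathrm{CovGap}\le1-\alpha$. In all remaining cases we may assume $n\ge D$.

**Step 1: entropy in $L^1$.** Suppose $N$ acceptance functions are pairwise more than $\delta$ apart in $L^1(\nu)$, where $\nu$ is a probability measure and $\delta\le1$. Each pair differs by more than $\delta/2$ on a set of measure at least $\delta/2$. Draw $m=D+\lceil4\log N/\delta\rceil$ points from $\nu$. They separate all pairs with positive probability, so $N\le N(m,\delta/2)$.

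With $h=(\log N)/D$, this gives $h\le H/D+C_0\log(16(1+h)/\delta^2)$. Hence $h\le C(H/D+\log(2/\delta))$. Substituting back,
$$
\log(2N)\le H_\delta:=H+CD\log\frac{2H}{D\delta}\le CH\log\frac2\delta. \tag{4}
$$

**Step 2: reduction to a finite class.** Let $r=\lceil n/D\rceil+1$, and draw an $n\times r$ array $\mathcal W$ of i.i.d. copies of $w$. Form the calibration set by choosing one entry uniformly from each row and attaching independent $u_i$. Let $\mu$ be the product of the empirical law of $\mathcal W$ and the uniform law of $u$. Given $\mathcal W$, the calibration points are independent with average law $\mu$. The unselected entries are independent of the calibration data. So every set $E$ determined by those data satisfies
$$
\big|\mathbb E[\mu(E)\mid\text{calibration data}]-P(E)\big|\le1/r. \tag{5}
$$

Apply Definition 4.1 to $\mathcal W$ with $\varepsilon=1/r$. From each part take a representative $q$, and form $F^-=\{u<q-1/r\}$ and $F^+=\{u\le q+1/r\}$. Call the resulting class $\mathcal F$. For every $(\lambda,t)$, the sets of its part satisfy
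$$
F^-\subset\{S^\lambda<t\}\subset\{S^\lambda\le t\}\subset F^+\ \text{ on }\mathcal W\times[0,1],\qquad\mu(F^+\setminus F^-)\le2/r. \tag{6}
$$
Since $r\le3n/D$ and $D\log(H/D)\le H$, we have $\log|\mathcal F|\le CH\log(2+1/\rho)$.

By (4), $\mathcal F$ has a $\delta$-net of size at most $e^{H_\delta}$ for the distance $\mu(F\triangle F')$. Let $F_\delta$ be the net element closest to $F$, and define
$$
\omega(\delta)=\mathbb E\max_{F\in\mathcal F}\big|(P_n-\mu)(\mathbf 1_F-\mathbf 1_{F_\delta})\big| .
$$

**Step 3: chaining.** Consider $N$ functions $h$ with values in $\{-1,0,1\}$ and $\mu|h|\le\delta$. Bennett's bound on the moment generating function gives, for $\theta>0$,
$$
\mathbb E\big[\max_h|(P_n-\mu)h|\ \big|\ \mathcal W\big]\le\frac{\log(2N)}{n\theta}+\delta\,\frac{e^\theta-1-\theta}{\theta}. \tag{7}
$$
A suitable $\theta\le1$ makes this at most $2\sqrt{\delta\log(2N)/n}+2\log(2N)/n$.

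Let $\rho\le1/2$ and $J=\lceil\log_2(1/\rho)\rceil$. There are at most $e^{CHj}$ links $(F_{2^{-j}},F_{2^{1-j}})$, each of length at most $3\cdot2^{-j}$. There are at most $e^{CHJ}$ final links $(F,F_{2^{-J}})$, each of length at most $\rho$. Summing over the levels gives, for dyadic $\delta\in[\rho,1]$,
$$
\omega(\delta)\le C\delta^{1/3}\sqrt\rho+C\rho\log^2(2/\rho). \tag{8}
$$
At $\delta=1$ the net can be a single set. Then (5) and (6) give $\mathbb E\mathfrak R\le\omega(1)+n^{-1/2}+3/r\le C\sqrt\rho$. With (3), this proves (a).

**Step 4: the constant.** Now $H/D\to\infty$, so $1/r$ and $1/n$ are $o(\rho)$. Also $H_\delta\sim H$ for each fixed dyadic $\delta$. Write $\Delta=\mathrm{CovGap}$, and pass to a subsequence on which the coverage error has constant sign. At $(\hat\lambda,\hat t)$, let $\hat F=F^+$ in the case of undercoverage and $\hat F=F^-$ otherwise.

Put $a'=\mathbb EP_n(\hat F_\delta)$ and $c'=\mathbb E\mu(\hat F_\delta)$. With upper signs for undercoverage, (5) and (6) give
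$$
|c'-(1-\alpha\mp\Delta)|\le\delta+o(\rho),\qquad\pm(a'-c')\ge\Delta-\omega(\delta)-o(\rho). \tag{9}
$$
For each net element $F$ and each real $\theta$, the AM–GM inequality gives
$$
\mathbb E[e^{n\theta P_n(F)}\mid\mathcal W]\le\big(1-\mu(F)+\mu(F)e^\theta\big)^n .
$$
Divide by the right side, sum over the net and apply Jensen's inequality. This yields
$$
\mathbb E\big[\theta P_n(\hat F_\delta)-\log\big(1-\mu(\hat F_\delta)+\mu(\hat F_\delta)e^\theta\big)\big]\le H_\delta/n .
$$
Using concavity of the logarithm and optimizing over $\theta$, we obtain
$$
\mathrm{kl}(a'\|c')\le(1+o(1))\rho. \tag{10}
$$

If $\rho_0=0$, then $\Delta\to0$ by (a) and $a'-c'\to0$ by (10). By (2), $(a'-c')^2\le2(\alpha(1-\alpha)+\delta+o(1))\rho$. Now (8) and (9) give
$$
\limsup\Delta/\sqrt\rho\le\sqrt{2\alpha(1-\alpha)+2\delta}+C\delta^{1/3},
$$
and we let $\delta\to0$.

If $\rho_0>0$, apply (7) once to all links $(F,F_\delta)$ with $\theta=\frac12\log(1/\delta)$. This shows that $\limsup\omega(\delta)\to0$ as $\delta\to0$. Let $\Delta_0>0$ be a limit point of $\Delta$. By monotonicity and lower semicontinuity of $\mathrm{kl}$, (9) and (10) give $\mathrm{kl}(1-\alpha\|1-\alpha\mp\Delta_0)\le\rho_0$. Since $\alpha\le1/2$, (2) shows that the value at $1-\alpha+\Delta_0$ is at least the value at $1-\alpha-\Delta_0$. In both cases $\Delta_0\le b_\alpha(\rho_0)$. ∎

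## C. Proof of Proposition 4.3

For each $\lambda$, the vector $(\lfloor q_{\lambda,t}(w_i)/\varepsilon\rfloor)_i$ is nondecreasing in $t$, so it takes at most $m/\varepsilon+1$ values. The complexity is therefore $(\log M,1)$ for $M\ge3$, and Theorem 4.2 gives the upper bound.

In the lookup model with $G=1$, the scores $S^j=u-2\xi_j$ realize every assignment with $\tau=-1/2$. Lemma A.4 gives the lower bound. ∎

## D. Proof of Theorem 4.4

By Theorem 4.2, it suffices to prove the complexity bound. Fix $w_1,\dots,w_m$ with $m\ge d$. Thresholds outside $[0,1)$ give $q\equiv0$ or $q\equiv1$. For $t\in[0,1)$, (1) gives
$$
q_{\lambda,t}(w_i)=\operatorname{clip}\big(t(1+B_i)-(1-t)A_i\big), \tag{11}
$$
where $\operatorname{clip}$ is the projection onto $[0,1]$. The logit differences $v_{ik}(\lambda)$ are affine, and $\bar v_i=\max_kv_{ik}\ge0$ is convex.

**Step 1: a reference point.** Call $i$ *active* if $(1-t)e^{\bar v_i}\le K$. An inactive point has $(1-t)A_i>K\ge t(1+B_i)$, so $q(w_i)=0$. Pairs $(\lambda,t)$ with no active point thus form one part.

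Otherwise, let $i_0$ be an active point with the largest $\bar v_i$, and put
$$
\sigma=\bar v_{i_0}(\lambda),\qquad a=(1-t)e^\sigma\in(0,K].
$$
Then $i$ is active if and only if $v_{ik}\le\sigma$ for all $k$.

**Step 2: counting regimes.** Let $L=\log(4K^2/\varepsilon)$. The *regime* of $(\lambda,t)$ records $i_0$ and which of the $4mK$ quantities
$$
v_{ik},\qquad v_{ik}+L,\qquad v_{ik}-\sigma,\qquad v_{ik}-\sigma+L
$$
are positive. These are affine functions of $(\lambda,\sigma)$, evaluated on the graph of $\bar v_{i_0}$. By Lemma A.2, there are at most $3m(12emK/d)^d$ regimes. Each regime determines the active points.

**Step 3: counting within a regime.** The Taylor polynomial $\mathsf T$ of the exponential of degree $\lceil8L\rceil$ has error at most $e^{-L}$ on $[-L,0]$. For active $i$, put
$$
Q_i=t\Big(1+\sum_{k\ne y_i:\,-L<v_{ik}\le0}\mathsf T(v_{ik})\Big)-a\sum_{k:\,v_{ik}>0,\ v_{ik}-\sigma>-L}\mathsf T(v_{ik}-\sigma).
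$$
The regime fixes both index sets. So $Q_i$ is a polynomial of degree $O(L)$ in the $d+3$ variables $(\lambda,\sigma,a,t)$. Each approximated or omitted exponential has error at most $e^{-L}$ and coefficient at most $K$. Therefore
$$
|\operatorname{clip}(Q_i)-q_{\lambda,t}(w_i)|\le K^2e^{-L}=\varepsilon/4 .
$$

Compare each $Q_i$ with the points of a grid on $[0,1]$ of mesh at most $\varepsilon/2$. Two pairs with the same regime and the same comparisons have acceptance probabilities within $\varepsilon$ at every $w_i$. By Lemma A.1, there are at most $(CLm/(d\varepsilon))^{d+3}$ comparison patterns per regime.

Multiply the two counts, and use $\log m\le d\log(em/d)$ and $L\le C\log(3K)/\varepsilon$. This gives
$$
\log N(m,\varepsilon)\le d\log K+Cd\log\log(3K)+Cd\log\frac{2m}{d\varepsilon}.\qquad∎
$$

## E. Proof of Theorem 4.5

The upper bound is Theorem 4.4. For the lower bound, use the lookup model with
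$$
G=1,\qquad h=\lceil40/\alpha\rceil,\qquad M=\lfloor K/(2h)\rfloor,\qquad K_0=K-hM,
$$
and the label $y=\lceil K/4\rceil$. For large $K$ we have $3\le y<K_0-2$.

Each class $k\le K_0$ has logit $1-k$. The other classes form $M$ blocks of size $h$, and block $j$ has logit $-\Gamma^{2j+1-\xi_j}$. We take $\Gamma$ sufficiently large in terms of $K$.

**Step 1: any temperature with small sets undercovers.** Let $Z_x$ be the softmax denominator at $\beta$. Changing $\xi_l$ from $0$ to $1$ increases it by $h\delta_l$, where
$$
\delta_l=e^{-\beta\Gamma^{2l}}-e^{-\beta\Gamma^{2l+1}} .
$$
We claim that for every $\beta>0$ there is an index $j$ with
$$
h\sum_{l\ne j}\delta_l<e^{-\beta K}/K. \tag{12}
$$
If $\beta\ge1/K$, the left side is at most $Ke^{-\beta\Gamma^2}$, which suffices. If $\beta<1/K$, observe that $\delta_l\le\Gamma^{-1/2}$ unless $\Gamma^{-2l-3/2}<\beta<\Gamma^{-2l+1/2}$. These intervals are disjoint. For a suitable $j$, the left side is therefore at most $K\Gamma^{-1/2}<1/(eK)$. This proves (12).

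Put $V_k=\sum_{l\le k}e^{\beta(1-l)}$. Let $x$ be any input and let $x'$ have $\xi_j=0$. Since $Z_x\ge1$, (12) gives
$$
\frac{Z_{x'}}{Z_x}<1+\frac{e^{-\beta K}}{K}\le\frac{V_{y-1}}{V_{y-2}} .
$$
Suppose the average set size at $\beta$ is below $y-2$. Then the set of some calibration input $x$ omits a class $k\le y-2$. Hence, for all $u'$,
$$
\hat t<V_{y-2}/Z_x<V_{y-1}/Z_{x'}\le S^\beta(x',y,u').
$$
No input with $\xi_j=0$ is covered, so the conditional coverage is at most $c$.

**Step 2: some temperature has small sets.** By Lemma A.3, with probability tending to one, some bit $j$ equals one on between $n_\alpha$ and $(1-\alpha/2)n$ calibration points. Put $\beta_j=\Gamma^{-2j-1/2}$ and $K_j=K_0+hj$. As $\Gamma\to\infty$ with $K$ fixed,
$$
S^{\beta_j}(x,k,u)\longrightarrow\frac{k-1+u}{K_j-h(1-\xi_j)},
$$
uniformly in $j$, $x$, $u$ and $k\le K_0$. So $\hat t$ is at most $y/K_j$, up to an error that vanishes as $\Gamma\to\infty$.

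Since $y/K_j\ge1/4$, every included class $k\le K_0$ satisfies $k\le y+2-(1-\xi_j)h/4$. Class $K_0$ is thus excluded, and so are the blocks, whose scores are larger. The average set size is at most $y+2-\alpha h/8\le y-3$.

By Step 1, every size minimizer has conditional coverage at most $c$ with probability tending to one. Lemma A.4 and $\log M\sim\log K$ complete the proof. ∎

## F. Proof of Theorem 4.6

The upper bounds are Theorem 4.4. For the lower bounds, let $M=\lfloor K/\log^2K\rfloor$. Put $p=2$ for VS and $p=K-M$ for MS. Use the lookup model with label $1$ and
$$
Q=p\Big\lfloor\frac{K-2}{M}\Big\rfloor,\qquad\gamma=(\log K)^{-1/4},\qquad G=\lfloor(1-\gamma)MQ\rfloor .
$$
In both cases $G\log M\sim pK\log K\sim d\log K$.

Call $\pi$ *balanced* if it assigns at most $Q$ groups to each bit. We have $Q\ge\log^2K$ for large $K$. By Chernoff's bound, $\hat\pi$ is unbalanced with probability at most $Me^{-\gamma^2Q/2}\to0$. By Lemma A.4, it remains to realize every balanced assignment with one fixed choice of pre-trained logits.

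**Step 1: a sufficient pattern of logits.** Attach each class $k\ge3$ to a bit $j(k)$, as evenly as possible. Given a balanced $\pi$, distribute the groups among lists $I_k$ of size at most $p$, placing $g$ in one list with $j(k)=\pi(g)$. Put $\zeta=1/(3n)$ and $s=\log(3nK)$. Suppose that for every $\Gamma$ we can arrange
$$
v_2=\Gamma,\qquad v_k=s\,z_k(x)-\zeta\quad(k\ge3), \tag{13}
$$
where $z_k(x)$ is an integer, independent of $\Gamma$, that vanishes exactly when $g\in I_k$ and $\xi_{j(k)}=1$.

On a marked input some $z_k$ vanishes, so
$$
B+1-u\ge e^{-\zeta}\ge1-\tfrac1{3n}.
$$
On an unmarked input every term of $B$ is at most $e^{-s}$, so for $u\ge1/n$,
$$
B+1-u\le1-\tfrac2{3n}.
$$
By (1), $e^\Gamma(1-S)\to B+1-u$ uniformly as $\Gamma\to\infty$. For large $\Gamma$, the level $\tau=1-e^{-\Gamma}(1-\frac1{2n})$ therefore realizes $\pi$.

**Step 2: vector scaling.** Take the pre-trained logits $f_1=f_2=g^2$ and $f_k=g\,\xi_{j(k)}$ for $k\ge3$. Give classes $1$ and $2$ the weight $s$, with offsets $0$ and $\Gamma$. Write $I_k$ as $(g',g'')$, filling empty places with $0$. Give class $k$ the weight $s(g'+g'')$ and the offset $-sg'g''-\zeta$. Then (13) holds with
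$$
z_k=\begin{cases}-(g-g')(g-g''),&\xi_{j(k)}=1,\\-(g^2+g'g''),&\xi_{j(k)}=0.\end{cases}
$$

**Step 3: matrix scaling.** Take $f=(\xi_1,\dots,\xi_M,g,g^2,\dots,g^{K-M})$. Give classes $1$ and $2$ the constant tuned logits $0$ and $\Gamma$. For $k\ge3$, the integer
$$
z_k=\prod_{g'\in I_k}(g-g')-(G^K+1)(1-\xi_{j(k)})
$$
is an affine function of $f$ and has the required zeros. So (13) can again be arranged. ∎

## G. Proofs of Propositions 5.1–5.3

**Proof of Proposition 5.1.** Use the lookup model with $G=d$ and $M=\lfloor(K-3)/6\rfloor$, and let $\Lambda=(0,1]^d$. Take $\Theta>\Gamma^{2M+1}$. At the input $(g,\xi)$, the logits are:

- $0$ for the true label, and $\Theta$ for two other classes;
- for each $l\in[M]$, three classes at $\Theta-\lambda_g\Gamma^{2l+1}$ and three at $-\lambda_g\Gamma^{2l+1-\xi_l}$;
- $-\Theta$ for any remaining classes.

These logits are affine in $\lambda$, and their ranking does not depend on $\lambda$.

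Given $\pi$, put $\lambda_g=\Gamma^{-2j-1/2}$ with $j=\pi(g)$. Letting $\Theta\to\infty$ and then $\Gamma\to\infty$ in (1) gives, uniformly,
$$
e^\Theta(1-S)\longrightarrow\frac{3(j-1)+3\xi_j+1-u}{3j-1}.
$$
The limit is at least $3j/(3j-1)$ if $\xi_j=1$, and at most $(3j-2)/(3j-1)$ if $\xi_j=0$. For suitable $\Gamma$ and $\Theta$, the level $\tau=1-e^{-\Theta}$ thus realizes every $\pi$. Lemma A.4 and Theorem 4.4 give the claim. ∎

**Proof of Proposition 5.2.** Fix $w_1,\dots,w_m$ and let $r=\lceil2/\varepsilon\rceil$. It suffices to treat $t\in(0,1)$, and we put $s=\log(t/(1-t))$. For one of the points, at inverse temperature $\beta$, the event $S\le t$ is $\psi_u(\beta)\le s$, where
$$
\psi_u(\beta)=\log(A+u)-\log(B+1-u).
$$
This function is nondecreasing in $\beta$, and $\partial_u\psi_u\ge1/K$.

Let $\bar v=\max_k(f_k-f_y)$ and $u\in\{1/r,\dots,1-1/r\}$. Then
$$
\psi_u(\beta)-\beta\bar v=\log\big(e^{-\beta\bar v}(A+u)\big)-\log(B+1-u).
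$$
Both logarithms on the right are nonincreasing in $\beta$ and lie in $[-\log r,\log K]$. So $[0,\infty)$ splits into $O(Kr\log(Kr))$ intervals on which their difference varies by at most $1/(2Kr)$.

Interpolate $\psi_u$ linearly between the endpoints, using slope $\bar v$ on the unbounded interval. The interpolant $\tilde\psi_u$ is continuous, nondecreasing and within $1/(2Kr)$ of $\psi_u$. Hence $\tilde\psi_u(\beta)\le s$ implies $q\ge u-1/(2r)$, and $\tilde\psi_u(\beta)>s$ implies $q\le u+1/(2r)$. These $r-1$ comparisons determine $q$ to within $2/r\le\varepsilon$.

Cut the $s$-axis at the values of all $m(r-1)$ interpolants at their breakpoints. This gives $O(mKr^2\log(Kr))$ intervals. On each of them, by monotonicity, every comparison is constant or is one linear inequality in $(\beta,s)$, and hence in $(\lambda,s)$. Lemma A.1 gives
$$
N(m,\varepsilon)\le CmKr^2\log(Kr)\,(Cmr/d)^{d+1}.
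$$
The complexity is therefore $(d+2\log(3K),\,d)$, and Theorem 4.2(a) applies. ∎

**Proof of Proposition 5.3.** Cover $[1/T,T]$ by $\lceil2\log_2T\rceil$ intervals $[\beta_0,2\beta_0]$, and fix one. Put $s=-\log(1-t)$ and $L=\log(12K^2/\varepsilon)$. With $\bar v$ as in the previous proof and $A'=e^{-\beta\bar v}A$, (11) becomes
$$
q=\operatorname{clip}\big(t(1+B)-e^{\beta\bar v-s}A'\big).
$$
Every term of $B$ and $A'$ has the form $e^{-\beta a}$ with $a\ge0$ fixed. If $\beta_0a>L$, omit the term. Otherwise its exponent stays in $[-2L,0]$. Neither choice depends on $(\beta,t)$.

For each of the $m$ points, record whether $\beta\bar v-s$ is below $-L$, above $\log K$, or in between. There are $O(m^2)$ such records. In the first case omit the product $e^{\beta\bar v-s}A'$. In the second case $q=0$.

Replace each remaining exponential by a Taylor polynomial of degree $O(L)$ with error at most $e^{-L}$ on $[-2L,L]$. This approximates $q$ to within $3K^2e^{-L}=\varepsilon/4$ by a clipped polynomial of degree $O(L)$ in $(\beta,s,t)$. Comparing with a grid as in Appendix D gives
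$$
N(m,\varepsilon)\le C(\log T)\,m^2\,(Lm/\varepsilon)^3 .
$$
The complexity is therefore $(C\log\log(KT),\,1)$, and Theorem 4.2(a) applies. ∎
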